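# A Short Proof of Tensor Concentration for Additive Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasubramanian, Fan and Yang estimate the indices of an additive index model by factorizing an empirical third-order moment tensor. Their main theorem bounds the error of this tensor in operator norm and, for high-dimensional data, in sparse operator norm. We prove both bounds, with the same rates and confidence levels, by estimating a single even moment. The argument takes about a page. Its ingredients are Hölder's inequality, the multinomial theorem, Cramer's rule and Markov's inequality, and it imports no concentration result. We also give a short derivation of the resulting rates for the tensor power method.

## 1 Introduction

Data pooled from several sources are often described by an additive index model,

$$\mathbb E(Y\mid X)=g_1(\langle X,\beta_1\rangle)+\dots+g_k(\langle X,\beta_k\rangle),$$

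with unknown functions $g_j$ and unknown unit vectors $\beta_j\in\mathbb R^d$. For Gaussian $X$, Balasubramanian, Fan and Yang (2018), henceforth BFY, recover the $\beta_j$ from an empirical moment tensor $\hat M$. Their central result is that, for a sub-exponential response and $n$ samples,

$$\|\hat M-\mathbb E\hat M\|_{\rm op}\lesssim\max\big(\sqrt{d/n},\ d^{5/2}/n\big)$$

with probability at least $1-e^{-2d}$. In the $r$-sparse operator norm, $r\log d$ takes the place of $d$.

The difficulty is that the summands of $\hat M$ need not have any exponential moment. BFY split the tensor into a cubic and a linear piece, and split each scalar summand into positive and negative parts. They take fifth and third roots and apply the polynomial concentration theorem of Adamczak and Wolff (2015), which requires partition norms of derivative tensors. They finish with dense and sparse $\epsilon$-net arguments.

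**Contributions:** We replace these steps by two observations about an even power $p$.

1. The $p$-th moment of a sum involves only the first $p$ moments of its terms. Bernstein's calculation can therefore be stopped at degree $p$, before the heavy tails make it diverge (Lemma A.2).
2. The $p$-th power of a linear form in $u$ is linear in $u^{\otimes p}$. Its supremum is therefore at most a sum over a suitable basis, whose size is found by counting monomials (Lemma A.3).

Together they give one inequality, Theorem 3.2, that contains both concentration theorems of BFY and holds for every sample size. Its complete proof is §A.1–A.4. Both observations have classical roots, which we credit in §4.

**Notations:** Let $[d]=\{1,\dots,d\}$, and let $\mathbb S_r$ be the compact set of unit vectors in $\mathbb R^d$ with at most $r$ nonzero entries. For a third-order tensor $A$, write $A(u,v,w)=\langle A,u\otimes v\otimes w\rangle$. The vector $A(I,v,w)$ is defined by $\langle A(I,v,w),u\rangle=A(u,v,w)$. Set

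$$\|A\|_{{\rm op},r}=\max_{u,v,w\in\mathbb S_r}|A(u,v,w)|,\qquad \|A\|_{\rm op}=\|A\|_{{\rm op},d}.$$

BFY also use a version of the sparse norm with $u=v=w$. It is no larger than ours, so our bounds cover it.

For a random variable $W$, put $\|W\|_{L^q}=(\mathbb E|W|^q)^{1/q}$ and $\|W\|_{\psi_1}=\sup_{q\ge1}\|W\|_{L^q}/q$. The map $\vartheta_s$ keeps $s$ entries of largest absolute value and sets the others to zero. Finally, $\operatorname{dist}(u,v)=\min(\|u-v\|_2,\|u+v\|_2)$.

We recall the models and the estimator in §2 and state the results in §3. Earlier work is discussed in §4, and the proofs are in §A.

## 2 Model Definition and Estimation

Let $X\sim N(0,I_d)$ and $Z_j=f_j(\langle X,\beta_j\rangle,\epsilon_j)$ for $j\in[k]$, with noise independent of $X$. BFY consider two ways of observing these single index models (SIMs).

**Definition 2.1 (Discordant SIMs).** The response is $Y=\sum_j\pi_jZ_j$ with $\pi_j=1/k$.

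**Definition 2.2 (Mixture of SIMs).** The response is $Y=Z_J$, where $J$ is an independent label with $\mathbb P(J=j)=\pi_j$.

In both cases $\mathbb E(Y\mid X)=\sum_j\pi_j\varphi_j(\langle X,\beta_j\rangle)$, where $\varphi_j(x)=\mathbb Ef_j(x,\epsilon_j)$.

### 2.1 The Third-Order Moment Tensor

The Gaussian score tensor $S_3(x)$ is given by

$$S_3(x)(u,v,w)=\langle x,u\rangle\langle x,v\rangle\langle x,w\rangle-\langle x,u\rangle\langle v,w\rangle-\langle x,v\rangle\langle u,w\rangle-\langle x,w\rangle\langle u,v\rangle.\tag{1}$$

From i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$, form

$$\hat M=\frac1n\sum_{i=1}^nY_i\,S_3(X_i),\qquad M=\mathbb E[Y S_3(X)].$$

For the two models, $\hat M$ is the tensor that BFY call $\hat M_1$ and $\hat M_2$, respectively.

Let $H(x)=x^3-3x$ and $\xi\sim N(0,1)$. When each $\varphi_j(\xi)$ is square integrable, Stein's identity takes the form

$$M=\sum_{j=1}^k\omega_j\beta_j^{\otimes3},\qquad\omega_j=\pi_j\,\mathbb E[\varphi_j(\xi)H(\xi)].\tag{2}$$

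To check this, fix a unit vector $v$ and put $\xi=\langle X,\beta_j\rangle$ and $\alpha=\langle v,\beta_j\rangle$. Then $S_3(X)(v,v,v)=H(\alpha\xi+\sqrt{1-\alpha^2}\,\xi')$ for an independent standard Gaussian $\xi'$. Averaging over $\xi'$ gives $\alpha^3H(\xi)$, so the two symmetric tensors in (2) have the same cubic form. For regular links, integration by parts gives $\omega_j=\pi_j\mathbb E\varphi_j'''(\xi)$, which are the weights of BFY. The concentration theorem does not use (2).

### 2.2 Tensor Power Methods

For a sparsity level $\bar s\in[d]$, one step of the power method is

$$\Phi(v)=\frac{\vartheta_{\bar s}(y)}{\|\vartheta_{\bar s}(y)\|_2},\qquad y=\hat M(I,v,v).$$

The low-dimensional method is the case $\bar s=d$. The algorithm applies $\Phi^N$ to several starting vectors to obtain a list. It then repeats the following clustering step $k$ times: select the $v$ in the list with the largest $|\hat M(v,v,v)|$, output $\Phi^N(v)$, and delete every $v'$ with $\operatorname{dist}(v,v')\le1/2$.

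## 3 Main Results

Concentration requires only the distributional assumptions of BFY. The dependence between $X$ and $Y$ is arbitrary, so both models are covered at once.

**Assumption 3.1 (Probabilistic Assumptions).** $X\sim N(0,I_d)$ and $\|Y\|_{\psi_1}\le\Psi$, where $\Psi>0$.

**Theorem 3.2 (Tensor Concentration).** *There is an absolute constant $K$ with the following property. Under Assumption 3.1, let $n\ge1$, $r\in[d]$ and $t\ge r\log(ed/r)$. Then, with probability at least $1-e^{-t}$,*

$$\|\hat M-M\|_{{\rm op},r}\le K\Psi\max\bigg(\sqrt{\frac tn},\ \frac{t^{5/2}}n\bigg).\tag{3}$$

The proof is in §A.4. BFY treat $\Psi$ as a constant and absorb it into $K$. Their two concentration theorems correspond to the following two choices of $t$, where $K'=3^{5/2}K$.

### 3.1 Low-dimensional Results

**Corollary 3.3.** *Under Assumption 3.1, with probability at least $1-e^{-2d}$,*

$$\|\hat M-M\|_{\rm op}\le K'\Psi\max\bigg(\sqrt{\frac dn},\ \frac{d^{5/2}}n\bigg).$$

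*Proof.* Take $r=d$ and $t=2d$. ∎

### 3.2 High-dimensional Results

**Corollary 3.4.** *Under Assumption 3.1, for $d\ge2$ and $r\in[d]$, with probability at least $1-e^{-3r\log d}$,*

$$\|\hat M-M\|_{{\rm op},r}\le K'\Psi\max\bigg(\sqrt{\frac{r\log d}n},\ \frac{(r\log d)^{5/2}}n\bigg).$$

*Proof.* Take $t=3r\log d$. This is at least $r\log(ed)$ because $2\log d\ge1$. ∎

BFY state this bound with failure probability $8e^{-3r\log d}$, so their statement is empty for $d=1$. Neither corollary needs their condition that $nd$ be large.

**Remark 3.5.** The proof also gives the higher-order tensor bounds that BFY announce in a remark. The score of order $\ell$, evaluated at unit vectors, is a sum of boundedly many products of at most $\ell$ standard Gaussians, with coefficients in $[-1,1]$. Lemma A.1 therefore holds with the bound $C_\ell\Psi q^{1+\ell/2}$. In Lemma A.2, take $\lambda=\min(\sqrt{p/n},p^{-\ell/2})$ and use $q^\ell\le2^{\ell q}$. Applying Lemma A.3 in all $\ell$ arguments gives (3) with exponent $1+\ell/2$ in place of $5/2$, and with $K$ depending on $\ell$.

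### 3.3 Estimation Rates

BFY obtain estimation rates by inserting their concentration bounds into convergence theorems of Anandkumar, Ge and Janzamin (2014) and Sun, Lu, Liu and Cheng (2017). This step also has a short direct proof. Write $U=[\beta_1,\dots,\beta_k]$, and define

$$\psi=\max_{i\ne j}|\langle\beta_i,\beta_j\rangle|,\qquad b_j=\sum_{i\ne j}\omega_i\langle\beta_i,\beta_j\rangle^2\beta_i.$$

**Assumption 3.6 (Deterministic Assumptions).** Equation (2) holds with $0<\gamma_{\min}\le\omega_j\le\gamma_{\max}$ and $\beta_j\in\mathbb S_s$, where $s\le\bar s$. The numbers $b\ge0$ and $\rho\in(0,1/4]$ satisfy

$$\max_j\|b_j\|_2\le b,\qquad 2\gamma_{\max}\psi\|U\|_{\rm op}^2+\rho\|M\|_{\rm op}\le\frac{\gamma_{\min}}{4\sqrt5}.\tag{4}$$

**Theorem 3.7 (Rates in Low and High Dimensions).** *Under Assumptions 3.1 and 3.6, let $r=\min(s+\bar s,d)$ and $t\ge r\log(ed/r)$. Let $\eta$ be the right side of (3), and suppose that*

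$$\varepsilon:=\frac{2\sqrt5\,(\eta+b)}{\gamma_{\min}}\le\rho,\qquad N\ge\log_2(\rho/\varepsilon).$$

*With probability at least $1-e^{-t}$, the following statements hold.*

*(a) For every $j\in[k]$ and $v\in\mathbb S_{\bar s}$ with $\operatorname{dist}(v,\beta_j)\le\rho$, we have $\operatorname{dist}(\Phi^N(v),\beta_j)\le\varepsilon$.*

*(b) Suppose every starting vector satisfies the condition in (a) for some $j$, and every $j$ occurs. Then the outputs of the algorithm can be labeled so that $\operatorname{dist}(\hat\beta_j,\beta_j)\le\varepsilon$ for all $j$.*

The proof is in §A.5.

**Remark 3.8.** With $b=C\gamma_{\max}\sqrt k\,\psi^2$ and the two choices of $t$ above, $\varepsilon$ is the error bound in the two rate theorems of BFY. Their initialization radii involve constants $C_2$ and $C_7$ that are left unspecified. If these are read as bounds on $\|M\|_{\rm op}/\gamma_{\max}$, as in Sun et al. (2017, Theorem 3.6), their radii satisfy (4).

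We always have

$$\|b_j\|_2\le\gamma_{\max}\|U\|_{\rm op}\sqrt k\,\psi^2,\qquad\|M\|_{\rm op}\le\gamma_{\max}\|U\|_{\rm op}^2.$$

Hence the incoherence conditions of BFY supply absolute constants $C,C_2,C_7$ when $k=O(d)$, or $k=O(s)$ in the sparse case. For larger $k$ these two bounds become hypotheses. Theorem 3.7 also asks for sparse starting vectors and for a target error $\varepsilon$ no larger than the initial radius. The rate theorems printed in BFY omit these conditions, although the convergence results they invoke carry conditions of this kind. We do not claim the rates without them, and Remark A.4 shows that the condition on $b_j$ cannot be dropped. None of this affects Theorem 3.2 or its corollaries.

## 4 Related Work

We know of no published simplification of the BFY proof. The shortest alternative we can assemble from the literature combines a net with a tail inequality for sums of sub-Weibull variables. Kuchibhotla and Chakrabortty (2018, Theorem 3.1) derive such an inequality from the moment theorem of Latała (1997). Bakhshizadeh, Maleki and de la Peña (2020) derive one by truncating the summands, bounding the truncated Laplace transform, treating two regimes and adding the probability that some summand is large. That route moves the main work into the quoted inequality. Lemma A.2 does this work in two displayed lines, without symmetrization, truncation of the variables or a case distinction. The inequality in Lemma A.2 is known and follows from Latała's theorem. Its proof here is Bernstein's classical calculation cut off at degree $p$. Latała also compares a moment with a product of expectations of degree-$p$ expressions, and the use of one even moment in place of a Laplace transform is familiar from work on limited independence (Schmidt, Siegel and Srinivasan, 1995).

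The maximal determinant in Lemma A.3 is the classical construction of Auerbach bases and Fekete points. Combining a volume argument with tensor powers to approximate a norm is an idea of Barvinok (2003). The closest statements we know are in Altschuler and Parrilo (2021, Proposition 4.4 and Lemma 4.5), who use Fekete points and tensor powers to build norming sets on varieties. For random tensors, the closest method is that of Dartois and McKenna (2026, Theorem 2.1). They bound an even power of the operator norm by an average over spheres, using rotation invariance, and apply it to several sub-Gaussian ensembles. Lemma A.3 needs no invariance, so it applies directly to sparse vectors. Hao, Zhang and Cheng (2018) study the same score tensor for a cubic response. They obtain the exponent $3/2$ in the second term, with extra powers of $\log n$ and failure probability of order $1/n$.

The expansion in §A.5 follows the local analyses of Anandkumar et al. (2014) and Sun et al. (2017). We treat truncation and normalization together through the standard basic inequality for a constrained maximizer.

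## 5 Discussion

The proof shows where each part of the BFY rate comes from. The order $p\approx r\log(ed/r)$ is large enough that the $p$-th root of the dimension count is a constant. The two terms in (3) come from the two constraints on $\lambda$ in Lemma A.2. The exponent $5/2=1+3/2$ records one sub-exponential factor and three Gaussian factors.

Gaussianity enters Theorem 3.2 only through the moments of the marginals $\langle X,u\rangle$. With $S_3$ defined by (1), the theorem therefore extends to sub-Gaussian covariates, with $K$ depending on the sub-Gaussian norm. Identity (2) does rely on the Gaussian law. We have not tried to optimize $K$.

## A Proofs of Main Results

Throughout, $p\ge2$ is an even integer.

### A.1 Moment Bounds

**Lemma A.1.** *Under Assumption 3.1, let $u,v,w$ be unit vectors and put $W=(YS_3(X)-M)(u,v,w)$. Then $\|W\|_{L^q}\le74\,\Psi q^{5/2}$ for every integer $q\ge2$.*

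*Proof.* For even $m$, a standard Gaussian $\xi$ has $\mathbb E\xi^m=(m-1)!!\le m^{m/2}$. Hölder's inequality, applied to the four terms of (1), gives

$$\|YS_3(X)(u,v,w)\|_{L^q}\le\Psi(4q)^{5/2}+3\Psi(2q)^{3/2}\le37\,\Psi q^{5/2}.$$

Centering at most doubles the norm. ∎

### A.2 Moments of a Sum

**Lemma A.2.** *Let $W_1,\dots,W_n$ be independent copies of a centered variable $W$ with $\|W\|_{L^q}\le Bq^{5/2}$ for $q=2,\dots,p$, where $B>0$. Then*

$$\Big\|\sum_{i=1}^nW_i\Big\|_{L^p}\le27B\max\big(\sqrt{np},\ p^{5/2}\big).$$

*Proof.* By scaling, assume $B=1/(6e)$. Put $\lambda=\min(\sqrt{p/n},\,p^{-3/2})$. For integers $2\le q\le p$, we use in turn $q^q\le e^qq!$, $\lambda q^{3/2}\le1$ and $q^3\le3^q$ to get

$$\frac{\lambda^q|\mathbb EW^q|}{q!}\le6^{-q}(\lambda q^{3/2})^q\le6^{-q}\lambda^2q^3\le2^{-q}\lambda^2.$$

The multinomial theorem, independence and $\mathbb EW=0$ now give

$$\frac{\lambda^p}{p!}\,\mathbb E\Big(\sum_iW_i\Big)^p=\sum_{q_1+\dots+q_n=p}\ \prod_{i=1}^n\frac{\lambda^{q_i}\mathbb EW^{q_i}}{q_i!}\le\Big(\sum_{q=0}^p\frac{\lambda^q|\mathbb EW^q|}{q!}\Big)^n\le\Big(1+\frac{\lambda^2}2\Big)^n\le e^{p/2}.$$

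Since $p!\le p^p$, we obtain $\|\sum_iW_i\|_{L^p}\le\sqrt e\,p/\lambda$. This proves the claim, because $p/\lambda=\max(\sqrt{np},p^{5/2})$ and $\sqrt e=6e^{3/2}B\le27B$. ∎

### A.3 Dimension Argument for Tensor Operator Norm

**Lemma A.3.** *If $r\in[d]$ and $p\ge r\log(ed/r)$, there are $a_1,\dots,a_D\in\mathbb S_r$ with $D\le(4e)^p$ such that*

$$\langle x,u\rangle^p\le\sum_{j=1}^D\langle x,a_j\rangle^p\qquad\text{for all }x\in\mathbb R^d,\ u\in\mathbb S_r.$$

*Proof.* Let $V$ be the span of $\{u^{\otimes p}:u\in\mathbb S_r\}$, and let $D=\dim V$. There are $\binom dr\le(ed/r)^r\le e^p$ supports of size $r$. Each contributes at most one dimension for every monomial of degree $p$ in $r$ variables. Since $r\le p$, there are $\binom{p+r-1}p\le4^p$ such monomials. Hence $D\le(4e)^p$.

By compactness, choose $a_1,\dots,a_D\in\mathbb S_r$ maximizing $|\det(a_1^{\otimes p},\dots,a_D^{\otimes p})|$, computed in a fixed basis of $V$. The maximum is positive because the tensors $u^{\otimes p}$ span $V$. By Cramer's rule and maximality, every $u\in\mathbb S_r$ satisfies $u^{\otimes p}=\sum_jc_ja_j^{\otimes p}$ with all $|c_j|\le1$. Take the inner product with $x^{\otimes p}$ and use that $p$ is even. ∎

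### A.4 Proof of Theorem 3.2

Since $t\ge1$, there is an even integer $p\in[t,2t]$. Put $\Delta=\hat M-M$. The form $\Delta(u,v,w)$ is linear in each argument, so three applications of Lemma A.3 give

$$\|\Delta\|_{{\rm op},r}^p\le\sum_{i,j,l=1}^D\Delta(a_i,a_j,a_l)^p.$$

The vectors $a_j$ are deterministic. Each $\Delta(a_i,a_j,a_l)$ is therefore an average of $n$ independent copies of a centered variable of the kind in Lemma A.1. Taking expectations and using Lemma A.2 with $B=74\Psi$, we get

$$\big(\mathbb E\|\Delta\|_{{\rm op},r}^p\big)^{1/p}\le(4e)^3\cdot27\cdot74\,\Psi\max\bigg(\sqrt{\frac pn},\ \frac{p^{5/2}}n\bigg).$$

By Markov's inequality, $\|\Delta\|_{{\rm op},r}$ exceeds $e$ times the right side with probability at most $e^{-p}\le e^{-t}$. As $p\le2t$, this proves (3). ∎

### A.5 Proof of Theorem 3.7

We work on the event $\|\Delta\|_{{\rm op},r}\le\eta$ given by Theorem 3.2.

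**Part (a).** Since $\Phi(-v)=\Phi(v)$, we may write $v=\beta_j+h$ with $\delta=\|h\|_2=\operatorname{dist}(v,\beta_j)\le\rho$. Both $v$ and $\beta_j$ are unit vectors, so $2\langle\beta_j,h\rangle=-\delta^2$. Expanding (2) gives $y=\hat M(I,v,v)=c\beta_j+z$, where $c=\omega_j(1-\delta^2)$ and

$$z=\Delta(I,v,v)+b_j+2\sum_{i\ne j}\omega_i\langle\beta_i,\beta_j\rangle\beta_i\beta_i^\top h+M(I,h,h).\tag{5}$$

Here $c\ge\frac{15}{16}\gamma_{\min}\ge2\gamma_{\min}/\sqrt5$. The last two terms of (5) have norms at most $2\gamma_{\max}\psi\|U\|_{\rm op}^2\delta$ and $\|M\|_{\rm op}\rho\delta$. By (4), every $a\in\mathbb S_r$ satisfies

$$|\langle z,a\rangle|\le\eta+b+\frac{\gamma_{\min}\delta}{4\sqrt5}\le\frac c2\Big(\frac\varepsilon2+\frac\delta4\Big).\tag{6}$$

Taking $a=\beta_j$ shows that $y\ne0$, so $v'=\Phi(v)$ is defined.

The vector $v'$ maximizes $\langle y,\cdot\rangle$ over $\mathbb S_{\bar s}$, and this set contains $\beta_j$. Therefore

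$$0\le\langle y,v'-\beta_j\rangle=-\frac c2\|v'-\beta_j\|_2^2+\langle z,v'-\beta_j\rangle.$$

Since $v'-\beta_j$ is $r$-sparse, (6) yields

$$\|v'-\beta_j\|_2\le\frac\varepsilon2+\frac\delta4\le\max(\varepsilon,\delta/2)\le\rho.$$

By induction, $\operatorname{dist}(\Phi^N(v),\beta_j)\le\max(\varepsilon,2^{-N}\rho)=\varepsilon$.

**Part (b).** As $\|U\|_{\rm op}\ge1$, condition (4) forces $\psi<1/2$. Thus $\operatorname{dist}(\beta_i,\beta_j)\ge\sqrt{2-2\psi}>1$ for $i\ne j$. By (a), the list splits into $k$ nonempty groups, the $j$-th lying within $\varepsilon\le1/4$ of $\pm\beta_j$. Distances are at most $1/2$ within a group and greater than $1/2$ between groups. Each clustering step therefore deletes exactly one group. By (a) again, its output is within $\varepsilon$ of the corresponding $\pm\beta_j$. ∎

**Remark A.4.** Incoherence alone does not give an error of order $\sqrt k\,\psi^2$ with an absolute constant. When $m$ is a power of $4$, there are $m/2+1$ orthonormal bases of $\mathbb R^m$ such that vectors from different bases have inner product $\pm m^{-1/2}$ (Calderbank, Cameron, Kantor and Seidel, 1997). Take $\kappa$ of these bases and place their vectors $x_1,\dots,x_{\kappa m}$ in the last $m$ coordinates of $\mathbb R^{m+2}$. Give weight one to each of

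$$\beta_0=e_1,\qquad\beta_i=m^{-1/2}(e_1+e_2)+\sqrt{1-2/m}\;x_i\quad(i\in[\kappa m]).$$

Then $\psi\le2/\sqrt m$ and $\|U\|_{\rm op}\le1+3\sqrt\kappa$, so the incoherence conditions of BFY hold with absolute constants. Also $\sqrt k\,\psi^2\le6\sqrt{\kappa/m}$, whereas $\langle b_0,e_2\rangle=\kappa/\sqrt m$.

Fix $\kappa$, let $m\to\infty$, and run the untruncated method from $\beta_0$ with $\hat M=M$. The proof of (a) keeps every iterate within $O_\kappa(m^{-1/2})$ of $\beta_0$. By (5), each step then produces a vector whose second coordinate is $(1+o(1))\kappa/\sqrt m$. The error thus exceeds $\sqrt k\,\psi^2$ by a factor of at least $(1-o(1))\sqrt\kappa/6$, and $\kappa$ is arbitrary.
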